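\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate,natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\PP}{\mathcal P}
\newcommand{\Rn}{\mathcal R_n}
\newcommand{\x}{\bm x}

\title{\bf A computational limit for axiomatic production function estimators: Convex isoquants and S-shaped rays with two inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{yagi} estimate a production function that has convex, possibly non-homothetic isoquants and is S-shaped along rays. They prove consistency, but their isoquant and ray estimates may disagree. We prove a lower bound on the cost of removing this gap. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time estimator that satisfies both axioms has prediction error $O(n^{-\alpha})$, for any $\alpha>0$, uniformly over the production function and the input distribution. This holds with two inputs, Gaussian noise and bounded second derivatives. The hard input densities are continuous and positive, but they depend on $n$ and have no common positive lower bound. Uniform polynomial rates become possible if the estimate may violate the axioms, if running time is unrestricted, or if the technology is homothetic and Lipschitz. The proof shows that deciding whether noiseless two-input data are consistent with the axioms is NP-hard, even with an inverse polynomial tolerance.
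\end{abstract}

\section{Introduction}

Can an accurate production function estimate be made to obey the axioms that motivated it? The question matters whenever the estimate is used as a technology, for example to compare input mixes or to plan an expansion.

For the familiar axioms, this is a tractable task. Consistency of data with monotonicity and concavity is a system of linear inequalities \citep{afriat,varian}. An unrestricted estimate can also be made monotone and quasiconcave afterwards, without increasing its uniform error \citep{chen}.

\citet{yagi} propose a model in which isoquants are convex and output is first convex and then concave along each ray from the origin. They do not assume homotheticity, so the output level at the inflection point may vary with the input mix. Their algorithm fits isoquants and rays in turn, and they prove that both fits in its basic version are consistent. The two fits need not describe the same function. They call the discrepancy the \emph{gap}, tolerate a gap of one to five percent, and delete rays or isoquants when a larger one persists. Two improvements suggest themselves: remove the gap, and replace consistency by a rate.

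This paper shows that the two improvements cannot be combined in polynomial time, if the rate is to hold uniformly over input distributions and $\mathrm{NP}\ne\mathrm{RP}$. Table~\ref{tab} summarizes the results. They concern two inputs, as in the capital and labor application of \citet{yagi}.

\begin{table}[ht]
\centering
\begin{tabular}{lccl}
\toprule
Technology & Both axioms & Polynomial time & Worst-case $L^2(P)$ error\\
\midrule
Smooth & not required & yes & $O((\log n/n)^{1/3})$\\
Smooth & yes & not required & $O(n^{-1/3})$\\
Homothetic, Lipschitz & yes & yes & $O((\log n/n)^{1/6})$\\
Smooth & yes & yes & not $O(n^{-\alpha})$ for any $\alpha>0$\\
\bottomrule
\end{tabular}
\caption{Rates that are uniform over input distributions $P$. The middle columns are requirements on the estimator. The last line assumes $\mathrm{NP}\ne\mathrm{RP}$.}
\label{tab}
\end{table}

Under the randomized exponential time hypothesis, the lower bound strengthens to a power of $1/\log n$. If the input densities are bounded above by a suitable constant, exponents above $1/4$ are still excluded. We do not obtain a lower bound for densities that are uniformly bounded away from zero.

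Earlier algorithms cover parts of the model. \citet{olesen} impose an S-shape under homotheticity. \citet{feng} compute the univariate S-shaped least squares estimator by searching over the inflection point. \citet{mukherjee} compute the monotone quasiconcave least squares estimator by mixed-integer programming, and test exact consistency with those restrictions by linear programming. We show that adding the S-shape makes even this test NP-hard. Unless $\mathrm P=\mathrm{NP}$, the model therefore has no counterpart of Afriat's inequalities that can be checked in polynomial time.

The closest negative results that we know are of a different kind. \citet{curmei} prove that shape-constrained polynomial regression is NP-hard when the number of regressors is part of the input. \citet{cibulka} show that univariate three-monotone interpolation is non-local and leads to badly conditioned semidefinite programs. Here the dimension is two, and the bound covers every polynomial-time estimator that satisfies the axioms, whatever criterion it uses. The passage from hard fitting to hard estimation follows the argument of \citet{pitt} for proper learning. The reduction starts from a planar satisfiability problem of \citet{deberg}. Our contribution is to realize that problem inside a smooth production function.

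Section~\ref{sec:model} defines the model. Section~\ref{sec:con} builds the hard data sets, Section~\ref{sec:thm} states the lower and upper bounds, and Section~\ref{sec:end} lists open questions. All proofs are in Appendix~\ref{app}.

\section{Model framework}\label{sec:model}

Inputs lie in $\bm S=[0,2]^2$. Rays are indexed by $\bm v_\theta=(\theta,1-\theta)$ with $0\le\theta\le1$. A function on an interval is \emph{convex--concave} if it is continuous, convex up to some point and concave after it. Either piece may be empty. \emph{Concave--convex} is defined in the same way.

\begin{definition}
The class $\A$ consists of the continuous functions $f:\bm S\to\mathbb R$ that are nondecreasing in each input, have convex sets $\{f\ge y\}$, and are convex--concave along every ray from the origin.
\end{definition}

Estimates need only satisfy this weak form of the axioms. The true function satisfies a strict form. Both choices strengthen the lower bound.

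\begin{assumption}\label{as:g}
The production function $g$ belongs to the class $\G\subset\A$ defined as follows.
\begin{enumerate}[(i)]
\item $g$ is twice continuously differentiable and $g(\bm 0)=0$. Its first partial derivatives lie in $[1/2,2]$ and its second partial derivatives lie in $[-1,1]$.
\item Along each ray, away from the origin, the second derivative of $g$ is positive before a single inflection point and negative after it.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:p}
We observe $n$ independent copies of $(\bm X,Y)$, where $Y=g(\bm X)+\epsilon$ and $\epsilon\sim N(0,1)$ is independent of $\bm X$. The law $P$ of $\bm X$ belongs to the class $\PP$ of distributions with a continuous, strictly positive density on $\bm S$.
\end{assumption}

Every such pair $(g,P)$ satisfies Assumptions 1 and 2 of \citet{yagi}.\footnote{Like their estimator, our results use the S-shape. We make no claim about the Regular Ultra Passum law in its elasticity form.} Let $\PP_{\mathrm b}\subset\PP$ consist of the distributions with density at most $102$. The risk of an estimator is
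\[
\Rn(\hat g;\G,\PP)=\sup_{g\in\G,\ P\in\PP}E\,\|\hat g-g\|_{L^2(P)},
\]
and similarly for other classes.

\begin{definition}
An estimator is \emph{gap-free} if $\hat g\in\A$ with probability at least $3/4$ under every $(g,P)$ in the model considered. It is \emph{polynomial-time} if an algorithm that reads the binary digits of the sample returns $\hat g(\x)$ to within $2^{-k}$, for rational $\x$, in time polynomial in $n$, $k$ and the length of $\x$. The algorithm may use random bits, which are shared by all evaluations.
\end{definition}

The estimate may be represented in any way, and it need not come with a certificate that it belongs to $\A$.

\begin{definition}
The homothetic class $\mathcal H$ consists of the functions $g=F\circ H$ on $\bm S$ such that
\begin{enumerate}[(i)]
\item $H:\mathbb R_+^2\to\mathbb R_+$ is concave and homogeneous of degree one, with $H(1,1)=1$;
\item $F$ is strictly increasing and convex--concave on $[0,2]$, with $F(0)=0$;
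\item $|g(\x)-g(\x')|\le2\|\x-\x'\|_1$.
\end{enumerate}
\end{definition}

The hardness comes from the following property of the S-shape. It forces one of two linear inequalities to hold, without saying which. For a sequence $(a_r)$, write $\Delta^2a_r=a_{r-1}-2a_r+a_{r+1}$.

\begin{lemma}\label{lem:four}
The increments of a concave--convex function over an equally spaced grid are first nonincreasing and then nondecreasing. In particular, four consecutive values $a_0,\dots,a_3$ satisfy $\Delta^2a_1\le0$ or $\Delta^2a_2\ge0$.
\end{lemma}

\section{Construction of the hard data sets}\label{sec:con}

\subsection{Framework}

We describe a production function by the radius $\rho(\theta,y)$ at which the ray through $\bm v_\theta$ reaches output $y$. The axioms make $\rho$ convex in $\theta$ and concave--convex in $y$. We work with a rescaled version $w(s,t)$ of $\rho-y$, where
\begin{equation}\label{eq:coord}
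\theta=\frac12+\frac{s}{4L},\qquad y=1+\frac{t}{4T},
\end{equation}
and the integers $L$ and $T$ are chosen below. A \emph{row} $w(\cdot,t)$ corresponds to an isoquant, and a \emph{column} $w(s,\cdot)$ to a ray.

A function on $[-L,L]\times[-T,T]$ is \emph{admissible} if its rows are convex and its columns are concave--convex. A \emph{pin} is a point $(s_j,t_j)$ together with a prescribed value $c_j$. The functions that we construct are specified by their integer rows $w_r$ and are linear in $t$ between consecutive integer rows. A sequence $(D_r)$ is \emph{$\gamma$-sorted} if
\[
D_r\le-\gamma\quad\text{or}\quad D_{r'}\ge\gamma\qquad\text{whenever }r<r'.
\]

\subsection{Overview}

We construct a background function and study displacements from it. Suppose a piece of a row is straight in the background and pinned in the middle. If one end is displaced downwards, convexity pushes the other end up. On a concave column the reverse happens. Alternating such pieces carries an inequality along a path, which we call a \emph{track}. Each track carries the value of a literal, and Lemma~\ref{lem:four} lets a \emph{gate} take the maximum of two values.

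A gate needs a column whose inflection point is at the height of the gate. That column is convex everywhere above the gate, so other tracks must cross a zone of convex columns. We take them across on a crease, which is shifted slightly to the right in one row and slightly to the left in the next.

\subsection{Initialization}\label{sec:init}

\citet{deberg} prove that the following problem is NP-complete. We are given a formula whose clauses have at most three literals, either all positive or all negative. We are also given a planar rectilinear drawing with the variables on a line, the positive clauses on one side and the negative clauses on the other. The question is whether the formula is satisfiable. We call such a formula, with its drawing, an \emph{instance}.

By repeating literals, we assume that each clause has exactly three occurrences. Let $N$ be the total number of variables and occurrences. On each side, the drawing orders the occurrences compatibly with the order of the variables, and no two clauses interlace. Hence every set of clauses on one side contains a clause whose occurrences are consecutive among those of the set: take one of shortest span.

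Put $R=5N$ and $p_i=3Ri$. Variable $i$ owns the interval $[p_i-R,p_i+R]$ of the column $s=0$. Assign its positive occurrences to rows $p_i+k$ with $1\le k\le R$, and its negative occurrences to rows $p_i+k$ with $-R\le k\le-1$. On each side, choose these rows in the given order and at least $3$ apart. In each clause, make the lowest row even and the other two odd.

We describe the half $s\ge0$, which treats the positive clauses. The half $s\le0$ treats the negative clauses in the same way, with $s$ reversed.

The columns $s=0,16,32,\dots$ are \emph{junctions}, and the strips between them are \emph{slabs}. One track starts from each occurrence. A track has an \emph{entry row} and an \emph{exit row} in each slab that it crosses.
\begin{itemize}
\item In a \emph{wiring slab}, each track exits in the row in which it entered.
\item In a \emph{gate slab}, two tracks enter in rows $0$ and $3$ and merge into one track, which exits in row $1$. Every other track enters in a row $r\le-4$ or $r\ge7$ and exits in row $r+1$. We call this a \emph{transfer}.
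\item At a junction, each continuing track \emph{steps} from its exit row to an adjacent row, which is its next entry row.
\end{itemize}

The first slab is a wiring slab. We then repeatedly choose a clause whose three tracks are consecutive, merge the lower two, and merge the result with the third. The track ends at the exit of this second gate.

To prepare a merge, let $r_1<r_2<\cdots$ be the current exit rows. Choose target rows $r_1'<r_2'<\cdots$ that put the two merging tracks at $-1$ and $4$. Let all other gaps be $4$ or $5$, with the same parity as the current gaps. The merging tracks are an odd distance apart, because parities of differences never change and a merged track inherits the parity of its lower input. So all $r_i'-r_i$ have the same parity. Let $m$ be the least positive integer of that parity with $m\ge\max_i|r_i'-r_i|$. In the $k$-th of the next $m$ wiring slabs, place track $i$ in row
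\[
\max\{r_i-k,\ r_i'-m+k\}.
\]
These rows change by $\pm1$, stay at least $3$ apart and end at $r_i'$. The tracks in rows at most $-1$ now step up, the others step down, and a gate slab follows.

Finally, pad both halves with empty wiring slabs to a common length $L$. Let $T$ exceed by $5$ the largest absolute value of a row used by a track or a variable. Both $L$ and $T$ are $N^{O(1)}$.

\subsection{Signals and rows}

Fix a satisfying assignment. Put $\xi_i=4$ if variable $i$ is true and $\xi_i=-4$ otherwise. The track starting in row $p_i+k$ carries the \emph{signal} $\operatorname{sgn}(k)\xi_i-|k|/R$. The first gate of a clause turns signals $a$ and $b$ into $\max(a,b)-1$, and the second gate outputs $1$. A true literal has signal at least $3$. Thus all signals lie in $[-6,6]$, and the output $\sigma$ of every gate satisfies
\begin{equation}\label{eq:slack}
\sigma\le\max(a,b)-1 .
\end{equation}

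Each junction column has the form $B_r+h_r$, where $B$ is the background and $h$ is the displacement. All displacements not specified here are zero.
\begin{itemize}
\item At $s=0$, put $h_{p_i+k}=\xi_ik-k^2/R$ for $|k|\le R$. Let $B_0=B_1=0$, let $\Delta^2B_r=0$ in the interior of each variable's interval, and let $\Delta^2B_r=-50R$ elsewhere.
\item At any other junction, a track with signal $\sigma$ has $h=-\sigma$ in its exit row and, if it continues, $h=\sigma$ in its next entry row. Just before a gate with output $\sigma$, we also put $h_2=\sigma/2$. At the two ends of a gate slab, $B$ is given by \eqref{eq:gate} below with zero displacements. Otherwise $B_r=-20r^2$.
\end{itemize}

\subsubsection{Wiring slabs}

Each row interpolates linearly between its values at the two junctions.

\subsubsection{Gate slabs}

Use a local coordinate $s\in[-8,8]$, with tracks entering at $-8$. Let $h^-$ and $h^+$ be the displacements at $-8$ and $8$. Put
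\[
A=200,\qquad M=10^6T,\qquad \eta=\frac1{4MT^2},\qquad
\varphi(s)=\frac{\eta-s}{8+\eta},\qquad q=\varphi(-4)\in(0.5,0.6).
\]
Let $\psi$ be the affine function with $\psi(-8)=1$ and $\psi(-4)=-q/2$, and let $s^\circ\in(-5,-4.5)$ be its zero.

Set $C_r=0$ and $K_r=T^2$ for $0\le r\le3$. Extend these sequences by requiring, for $|r|<T$ and $r\notin\{1,2\}$,
\[
\Delta^2K_r=-1,\qquad
\Delta^2C_r=\tau_r=\begin{cases}3/2+r/(2T),&r\le0,\\ 13/2+r/(2T),&r\ge3.\end{cases}
\]
Then $1\le K_r\le T^2$. With $z=s+4$, define $e_r^\pm(s)$ by
\[
\begin{array}{c|cccccc}
r&0&1&2&3&\text{exit row of a transfer}&\text{other}\\ \hline
e_r^-&6(z-1)_+&|z|&2(-z-1)_+&0&0&0\\
e_r^+&14-s&5&-1&-2-s&1&-1
\end{array}
\]
Let $u_0^-=h_0^-\psi(s)$, let $u_r^-=h_r^-\varphi(s)$ for $r\ne0$, and let $u_r^+=h_r^+\varphi(-s)$. The rows in the slab are
\begin{equation}\label{eq:gate}
w_r=\max\{w_r^-,w_r^+\},\qquad w_r^\pm(s)=M(C_r\pm K_rs)+Ae_r^\pm(s)+u_r^\pm(s).
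\end{equation}

\subsubsection{Joining the slabs}

Extend the rows as constants beyond $\pm L$. Let $M'=N^{O(1)}$ bound the absolute values of all slopes, for every assignment and for zero displacements. Add $M'\sum_{s'}|s-s'|$ to every row, where $s'$ runs over the junctions. This term is affine within each slab and does not affect $\Delta^2w_r$.

We write $w^0$ for the function obtained when all displacements are zero. It is computable from the instance alone.

\subsection{Pins}

Pins are placed at the following points.
\begin{enumerate}[(P1)]
\item In each junction: heights $T-2$, $T-1$ and $T$, and the midpoint of each step. In the junction $s=0$: also each height $p_i$.
\item In each wiring slab: the midpoint of each track. In the first slab, the pin in row $p_i+k$ is instead placed at the fraction $|k|/(|k|+1)$ of the way across.
\item In each gate slab: heights $-T$, $-T+1$ and $-T+2$ of the central column.
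\item For each transfer from row $r$, in local coordinates: $(\eta,r)$, $(0,r+\frac12)$ and $(-\eta,r+1)$.
\item For each gate: $(s^\circ,0)$, $(-4,1)$, $(\eta,2)$, $(\eta,3)$, $(0,\frac53)$ and $(-\eta,1)$.
\item For each clause: the exit point of its second gate.
\end{enumerate}
The prescribed value is $c_j=w^0(s_j,t_j)$, except in (P6), where it is $w^0(s_j,t_j)-1$. The pins and their values do not depend on an assignment.

\begin{lemma}\label{lem:yes}
For each satisfying assignment, the rows $w_r$ are convex and piecewise linear, and $w(s_j,t_j)=c_j$ at every pin. For every $s$, the sequence $(\Delta^2w_r(s))_{|r|<T}$ is $\gamma$-sorted with $\gamma=1/(4R)$.
\end{lemma}

\begin{lemma}\label{lem:no}
Let $\nu=\eta/(100L)$, and let $w$ be any admissible function with $|w(s_j,t_j)-c_j|\le\nu$ at every pin. Put $\hat\xi_i=(w-w^0)(0,p_i+1)$. Then every positive clause contains a variable with $\hat\xi_i\ge1/2$, and every negative clause contains one with $\hat\xi_i\le-1/2$.
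\end{lemma}

\subsection{Returning to input space}

It remains to smooth the construction while keeping its values at the pins independent of the assignment. Put $\varepsilon=\nu/(2L^2)$, and let $(\theta_j,y_j)$ correspond to $(s_j,t_j)$ under \eqref{eq:coord}.

\begin{lemma}\label{lem:smooth}
From an instance one can compute in polynomial time rational numbers $\delta\ge N^{-O(1)}$ and $\bar o$, with $\delta\le 1$, and an increasing piecewise polynomial $\rho_0$ on $[0,5]$ with $|\rho_0(y)-y|\le1/20$, such that the following holds. For each satisfying assignment there is $g\in\G$ whose radius function satisfies
\begin{equation}\label{eq:rad}
\rho(\theta_j,y_j)=\rho_j:=y_j+\delta(c_j+\varepsilon s_j^2-\bar o)
\end{equation}
at every pin, and $\rho(\theta,y)=\rho_0(y)$ for $y\notin(1/2,3/2)$. Moreover $|\rho_j-y_j|\le1/20$.
\end{lemma}

The data set consists of the points $(\rho_j\bm v_{\theta_j},y_j)$ and three \emph{anchors} $(\rho_0(y)\bm v_\theta,y)$, for $(\theta,y)=(\frac12,\frac14)$, $(\frac14,\frac74)$ and $(\frac34,\frac74)$.

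\section{Theoretical limits of estimation}\label{sec:thm}

\subsection{The non-homothetic case}

\begin{theorem}\label{thm:data}
From an instance of size $N$ one can compute in polynomial time rational data $(\x_j,y_j)_{j=1}^J$ with $\x_j\in[1/20,3/2]^2$, a tolerance $\mu\ge N^{-O(1)}$, and a rational point $\bm z_i\in\bm S$ for each variable, with the following properties.
\begin{enumerate}[(i)]
\item If the instance is satisfiable, then some $g\in\G$ has $g(\x_j)=y_j$ for all $j$ and equals $\rho_0^{-1}(x_1+x_2)$ on $[0,1/5]^2$.
\item If $f\in\A$ and $\max_j|f(\x_j)-y_j|\le\mu$, then the instance is satisfiable. A satisfying assignment can be computed in polynomial time from the values $f(\bm z_i)$, given to within $\mu$.
\end{enumerate}
\end{theorem}

The infimum of the residual sum of squares is thus zero for satisfiable instances and at least $\mu^2$ for the others. This gives the following corollary.

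\begin{corollary}
For every class between $\G$ and $\A$, it is NP-hard to decide whether two-input data can be interpolated by a member of the class. It is also NP-hard to approximate the infimum of the residual sum of squares within any multiplicative factor.
\end{corollary}

Hardness of least squares does not by itself rule out other efficient estimators. Our main result does. Recall that $\mathrm{NP}\ne\mathrm{RP}$ says that satisfiability has no randomized polynomial-time algorithm. The randomized exponential time hypothesis \citep[cf.][]{eth} rules out randomized algorithms for 3-SAT with $m$ variables that run in time $2^{o(m)}$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:g} and~\ref{as:p}, let $\hat g$ be any polynomial-time gap-free estimator.
\begin{enumerate}[(i)]
\item If $\mathrm{NP}\ne\mathrm{RP}$, then $\limsup_n n^\alpha\,\Rn(\hat g;\G,\PP)=\infty$ for every $\alpha>0$.
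\item If $\mathrm{NP}\ne\mathrm{RP}$, then $\limsup_n n^\alpha\,\Rn(\hat g;\G,\PP_{\mathrm b})=\infty$ for every $\alpha>1/4$.
\item Under the randomized exponential time hypothesis, $\limsup_n(\log n)^{C}\,\Rn(\hat g;\G,\PP)=\infty$ for an absolute constant $C$.
\end{enumerate}
\end{theorem}

Neither requirement on the estimator can be dropped.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:g} and~\ref{as:p}:
\begin{enumerate}[(i)]
\item some polynomial-time estimator has $\Rn(\hat g;\G,\PP)=O((\log n/n)^{1/3})$;
\item some estimator with values in $\G$ has $\Rn(\hat g;\G,\PP)=O(n^{-1/3})$.
\end{enumerate}
\end{theorem}

\subsection{The homothetic case}

Under homotheticity all rays have their inflection points at one output level, and that level can be found by search. We have not tried to optimize the exponent in the next result.

\begin{theorem}\label{thm:hom}
Under Assumption~\ref{as:p} with $g\in\mathcal H$, some polynomial-time estimator always belongs to $\A$ and has $\Rn(\hat g;\mathcal H,\PP)=O((\log n/n)^{1/6})$.
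\end{theorem}

\section{Conclusion}\label{sec:end}

With two inputs, convex isoquants and freely placed inflection points can encode satisfiability. Unless $\mathrm{NP}=\mathrm{RP}$, no redesign of the estimator of \citet{yagi} can satisfy both axioms, run in polynomial time and have a polynomial rate that is uniform over input distributions. Each of these goals is compatible with either of the others, and for homothetic Lipschitz technologies all three can be met.

These are worst-case statements, and they do not say that a particular census is hard to fit. Our designs leave the parts of the technology that reveal the assignment almost unobserved. It remains open whether efficient gap-free estimators lose anything when the input density is bounded away from zero. We also do not know whether the exponent $1/4$ is attainable over $\PP_{\mathrm b}$.

\appendix
\bigskip
\noindent{\Large\bf Appendix}

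\section{Technical proofs}\label{app}

\subsection{Proofs of the lemmas in Sections \ref{sec:model} and \ref{sec:con}}

\subsubsection{Proof of Lemma \ref{lem:four}}
\begin{proof}
The increments over grid cells in the concave piece are nonincreasing, and those over cells in the convex piece are nondecreasing. At most one cell has the inflection point in its interior. If that cell is the first or the last, the claim follows at once. Otherwise, the chord slope on its concave part is at most that of the preceding cell, and the chord slope on its convex part is at most that of the following cell. Its increment is therefore at most the larger of its two neighbors, which proves the claim.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:yes}}
\begin{proof}
Write $D_r=\Delta^2w_r(s)$. We first treat a gate slab. There $|\varphi|\le1$, $|\psi|\le5$ and $|e_r^\pm|\le66$, so
\begin{equation}\label{eq:bounds}
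|u_r^\pm|\le30,\qquad|\Delta^2u_r^\pm|\le120,\qquad|\Delta^2(Ae^\pm+u^\pm)_r|\le6\cdot10^4.
\end{equation}

\emph{Step 1: the active branch.} The difference $w_r^+-w_r^-$ is strictly increasing in $s$, because the slope of $2MK_rs$ dominates the other slopes. For $|s|\ge1/2$ it has the sign of $s$. In particular, \eqref{eq:gate} agrees with the junction columns at $s=\pm8$.

The function $e_r^+-e_r^-$ is $7$-Lipschitz. At $s=0$ it equals $1$ in exit rows and is at most $-1$ in all other rows. For $|s|\le\eta$ we have $|2MK_rs|\le1/2$ and $|u_r^+-u_r^-|\le60$, while $A=200$. Consequently,
\begin{equation}\label{eq:active}
w_r=w_r^+\text{ on }[-\eta,8]\text{ in exit rows},\qquad w_r=w_r^-\text{ on }[-8,\eta]\text{ in all other rows}.
\end{equation}

\emph{Step 2: second differences.} For $r\notin\{1,2\}$, the quantity $\Delta^2w_r^\pm$ is within $6\cdot10^4$ of $M(\tau_r\mp s)$. For $r\in\{1,2\}$, it is within $120$ of $A\Delta^2e_r^\pm$. Direct calculation gives
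\[
\begin{array}{c|ccc}
&z\le-1&|z|\le1&z\ge1\\ \hline
\Delta^2e_1^-&-2&-2|z|&4z-6\\
\Delta^2e_2^-&3z+4&|z|&z
\end{array}
\qquad\qquad
\begin{array}{l}\Delta^2e_1^+=3-s,\\ \Delta^2e_2^+=5-s.\end{array}
\]
If $|s|\le1/2$, all second differences of both branches are at least $1$. This property passes to their maximum, so all $D_r\ge1$. At $s=\pm8$, all $D_r\le-1$. Steps 1 and 2 apply to $w^0$ as well.

\emph{Step 3: sortedness for $|s|\ge1/2$.} One branch is now active in all rows. Let $r<r'$.
\begin{itemize}
\item If $r,r'\notin\{1,2\}$, then $D_{r'}-D_r\ge M/(2T)-12\cdot10^4\ge2$. Hence $D_r\le-1$ or $D_{r'}\ge1$.
\item If $r\le0$ and $r'\in\{1,2\}$, then $D_r\le-1$ for $|s|\ge2$, and $D_{r'}\ge1$ for $|s|\le2$.
\item If $r\in\{1,2\}$ and $r'\ge3$, then $D_r\le-1$ for $|s|\ge6$, and $D_{r'}\ge1$ for $|s|\le6$.
\end{itemize}
Only the pair $(1,2)$ remains. On the right branch, $D_2-D_1\ge2A-240\ge2$. On the left branch, $D_1\le-1$ for $z\le-1$, and $D_2\ge1$ for $z\ge1$.

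Let $|z|\le1$. We have $(h_0^-,h_1^-,h_2^-,h_3^-)=(a,0,\sigma/2,b)$, where $a$ and $b$ are the inputs of the gate and $\sigma$ is its output. At $z=0$ this gives $\Delta^2u_1^-=q(\sigma-a)/2$ and $\Delta^2u_2^-=q(b-\sigma)$. Both second differences are affine in $s$, with slopes at most $15$ in absolute value by \eqref{eq:bounds}. The terms $-2A|z|$ and $A|z|$ dominate these slopes, so
\[
D_1\le q(\sigma-a)/2,\qquad D_2\ge q(b-\sigma).
\]
By \eqref{eq:slack}, $D_1\le-1/4$ or $D_2\ge1/2$.

\emph{Step 4: the other columns and the rows.} In the junction $s=0$, we have $D_r=-2/R$ inside a variable's interval and $D_r\le-50R+20R$ elsewhere. In a junction with $B_r=-20r^2$, we have $D_r\le-40+24$. Thus all $D_r\le-\gamma$ in every junction. The same then holds in every wiring slab and beyond $\pm L$.

Each row is continuous and is convex within each slab. Its slope drops by at most $2M'$ at a junction, and the added term makes up this drop. So the rows are convex.

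\emph{Step 5: the pins.} At (P6) we have $w-w^0=-1$. We check that $w-w^0=0$ at all other pins.

The top three rows, the bottom three rows and the points $(0,p_i)$ are not displaced. The ends of a step have displacements $-\sigma$ and $\sigma$. The ends of a track in a wiring slab have displacements $\sigma$ and $-\sigma$, or $|k|\sigma$ and $-\sigma$ in the first slab. This covers (P1)--(P3).

By \eqref{eq:active}, the pins at $\pm\eta$ and $s^\circ$ lie at zeros of the active displacement. The pin $(-4,1)$ is matched because $h_1^-=0$. At $(0,r+\frac12)$ the displacement is $\varphi(0)(\sigma-\sigma)/2=0$. At $(0,\frac53)$ it is $\varphi(0)(\frac23\cdot\frac\sigma2-\frac13\sigma)=0$.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:no}}
\begin{proof}
Put $u=w-w^0$. In each junction, the second difference of $w$ at height $T-1$ is at most $-1+4\nu<0$. The column is therefore not convex on $[T-2,T]$, so it is concave on $[-T,T-2]$. In the same way, (P3) shows that the central column of each gate slab is convex on $[-T+2,T]$.

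On a horizontal or vertical segment where $w^0$ is affine, $u$ inherits convexity or concavity from $w$. Define the \emph{strength} of a track to be $u$ at an entry point and $-u$ at an exit point. At a starting point $(0,p_i+k)$, define it to be $u/|k|$ instead. We show that strength can increase only slightly along a track.

\emph{Start.} The function $u(0,\cdot)$ is concave on $[p_i-R,p_i+R]$, and $|u(0,p_i)|\le\nu$. For integers $k$ with $|k|\le R$ this gives $u(0,p_i+k)\le u(0,p_i)+k(\hat\xi_i-u(0,p_i))$. So the initial strength is at most $\operatorname{sgn}(k)\hat\xi_i+2\nu$.

\emph{Wiring slabs and steps.} Convexity along the track and (P2) give $u(\text{entry})+u(\text{exit})\ge-2\nu$. In the first slab they give $u(\text{entry})/|k|+u(\text{exit})\ge-2\nu$. At a step, concavity gives $u(\text{exit})+u(\text{next entry})\le2\nu$. In each case the strength increases by at most $2\nu$.

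\emph{Transfers.} Use local coordinates and put $\lambda=\varphi(0)\ge\eta/9$. By \eqref{eq:active}, row $r$ of $w^0$ is affine on $[-8,\eta]$, and row $r+1$ is affine on $[-\eta,8]$. Hence
\[
u(0,r)\le\lambda u(-8,r)+\nu,\qquad u(0,r+1)\le\lambda u(8,r+1)+\nu.
\]
Convexity of the central column gives $u(0,r)+u(0,r+1)\ge-2\nu$. So the strength increases by at most $4\nu/\lambda\le36\nu/\eta$.

\emph{Gates.} Put $a=u(-8,0)$, $b=u(-8,3)$, $\sigma=-u(8,1)$ and $U_r=u(-4,r)$. Row $0$ of $w^0$ is affine on $[-8,-4]$, and row $3$ is affine on $[-8,\eta]$. The pins $(s^\circ,0)$, $(-4,1)$ and $(\eta,3)$ therefore give
\[
U_0\ge-qa/2-2\nu,\qquad|U_1|\le\nu,\qquad U_3\le qb+\nu.
\]
Row $2$ of $w^0$ is affine on $[-4,\eta]$, and row $1$ is affine on $[-\eta,8]$. The other three pins in (P5) give
\[
u(0,2)\le(\lambda/q)U_2+\nu,\qquad u(0,1)\le-\lambda\sigma+\nu,\qquad\tfrac23u(0,2)+\tfrac13u(0,1)\ge-\nu.
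\]
It follows that $U_2\ge q\sigma/2-3q\nu/\lambda$.

At $s=-4$ we have $\Delta^2w_1^0=\Delta^2w_2^0=0$. By Lemma~\ref{lem:four}, either $U_0-2U_1+U_2\le0$ or $U_1-2U_2+U_3\ge0$. The first case gives $\sigma\le a+8\nu/q+6\nu/\lambda$, and the second gives $\sigma\le b+2\nu/q+6\nu/\lambda$. In both cases,
\[
\sigma\le\max(a,b)+70\nu/\eta.
\]

\emph{Conclusion.} By (P6), the final strength of each clause is at least $1-\nu$. Trace its track backwards, choosing the stronger input at each gate. This crosses at most $L/16$ slabs and ends at an occurrence $p_i+k$ of the clause. For that occurrence,
\[
\operatorname{sgn}(k)\hat\xi_i\ge1-3\nu-(L/16)(72\nu/\eta)>1/2.\qedhere
\]
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:smooth}}
\begin{proof}
We work on $|s|\le2L$, which corresponds to $0\le\theta\le1$. All bounds written $N^{O(1)}$ are uniform over assignments. We choose $\Gamma$, $\kappa$ and $\delta$ in this order, each as a fixed power of $N$.

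\emph{Step 1: extension.} Let $\Gamma\ge10(1+\sup|w_r(s)|)$. Define $o_r$ for all integers by $o_r=0$ for $|r|\le T$ and
\[
\Delta^2o_r=-\Gamma\ \ (-4T<r\le-T),\qquad\Delta^2o_r=\Gamma\ \ (r\ge T),\qquad\Delta^2o_r=0\ \ (r\le-4T).
\]
Put $\bar o=o_{-4T}$. Take $w_r(s)+\varepsilon s^2$ as row $r$ for $|r|\le T$, and the constant $o_r$ otherwise. The second differences are unchanged for $|r|<T$. They are at most $-1$ for $-4T<r\le-T$ and at least $1$ for $r\ge T$. Those with $r>-4T$ are thus $\gamma$-sorted.

\emph{Step 2: smoothing.} For $0<\kappa<1$ let
\[
\Lambda(t)=(1-|t|)_+,\qquad\Lambda_\kappa(t)=\Lambda(t/\kappa)/\kappa,\qquad\mathsf k=(1-\kappa)\Lambda_\kappa+\kappa\Lambda,\qquad\mathsf b=\Lambda*\mathsf k.
\]
The kernel $\mathsf k$ is continuous, even, supported on $[-1,1]$ and strictly decreasing on $[0,1]$. The function $\mathsf b$ is nonnegative, $C^2$ and supported on $[-2,2]$. Its integer translates sum to one, and $|\mathsf b-\Lambda|\le\kappa$.

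Distinct columns that contain pins are at least $\zeta\ge N^{-O(1)}$ apart. Let $r(j)$ be an integer nearest to $t_j$, and let $\beta(s)=(1-s^2/\zeta^2)_+^3$. For coefficients $a_j$ to be chosen, put
\[
\tilde w_r(s)=(w_r*\Lambda_\kappa)(s)+\varepsilon s^2+\sum_{j:\,r(j)=r}a_j\beta(s-s_j)\qquad(|r|\le T),
\]
and put $\tilde w_r=o_r$ for $|r|>T$. Define the $C^2$ function
\[
W(s,t)=\sum_r\tilde w_r(s)\,\mathsf b(t-r).
\]

When all $a_j=0$, the value $W(s_j,t_j)$ differs from $c_j+\varepsilon s_j^2$ by at most $\kappa N^{O(1)}$. The effect of $a_j$ on pin $i$ is the matrix entry $\beta(s_i-s_j)\mathsf b(t_i-r(j))$. A pin at a non-integer height is at distance at least $2$ from every other pin in its column. So the off-diagonal entries are at most $\kappa$, and the diagonal entries are at least $1/2-\kappa$.

For small $\kappa$, each diagonal entry exceeds the sum of the other entries in its row by at least $1/4$. We can then solve for $a_j$ with $|a_j|\le\kappa N^{O(1)}$ such that
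\[
W(s_j,t_j)=c_j+\varepsilon s_j^2\qquad\text{for all }j.
\]
Choose $\kappa\ge N^{-O(1)}$ so small that, in addition, $\tilde w_r''\ge\varepsilon$ for $|r|\le T$, and every row has moved by less than $\gamma/4$ since Step 1.

\emph{Step 3: a single inflection point.} Fix $s$ and put $D_r=\Delta^2\tilde w_r(s)$. There is no pair $-4T<r<r'$ with $D_r\ge0\ge D_{r'}$. Hence there is $k\in(-T,T]$ such that $D_r<0$ for $-4T<r<k$, $D_k\ge0$, and $D_r>0$ for $r>k$. For $r\le t\le r+1$,
\[
W_{tt}=D_r\,\mathsf k(t-r)+D_{r+1}\,\mathsf k(r+1-t).
\]
Since $D_{-4T}=0$, this is negative on $(-4T,k-1]$, strictly increasing on $[k-1,k]$ and positive on $(k,\infty)$. So $W_{tt}$ has exactly one zero in $(-4T,\infty)$. Also $W(s,-4T)=\bar o$, because $D_{-4T}=0$ and $\mathsf k$ is even.

\emph{Step 4: the production function.} With the coordinates \eqref{eq:coord}, put
\[
\rho(\theta,y)=y+\delta\,(W(s,t)-\bar o),\qquad\rho_0(y)=y+\delta\Big(\sum_ro_r\mathsf b(t-r)-\bar o\Big),
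\]
for $0\le\theta\le1$ and $0\le y\le5$. Then \eqref{eq:rad} holds, $\rho(\theta,0)=0$, and $\rho=\rho_0$ for $y\notin(1/2,3/2)$. The functions $\rho-y$ and $\rho_0-y$ have $C^2$ norm at most $\delta N^{O(1)}$, and $|\rho_j-y_j|$ obeys the same bound.

For small $\delta$, define $g$ on $\bm S$ by $g(\rho(\theta,y)\bm v_\theta)=y$. Near the origin, $g=\rho_0^{-1}(x_1+x_2)$. Where $x_1+x_2\ge1/4$, the map $\x\mapsto\theta$ has bounded derivatives. The implicit function theorem then shows that $g$ is $C^2$ and within $\delta N^{O(1)}$ of $x_1+x_2$ in the $C^2$ norm. This gives Assumption~\ref{as:g}(i) for small $\delta$, and Step 3 gives Assumption~\ref{as:g}(ii).

For $y>0$, the set $\{g\ge y\}$ is $\{(x_1+x_2)/\rho(\theta,y)\ge1\}$. It is convex if $1/\rho$ is concave in $\theta$, since the homogeneous extension of $1/\rho$ is then concave. It therefore suffices that $\rho\rho_{\theta\theta}\ge2\rho_\theta^2$. Put $\chi=\sum_{|r|\le T}\mathsf b(t-r)\in[0,1]$. Then
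\[
\rho_{\theta\theta}\ge\delta\varepsilon\chi,\qquad|\rho_\theta|\le\delta\chi N^{O(1)},
\]
and $\rho\ge1/4$ wherever $\chi>0$. A sufficiently small $\delta\ge N^{-O(1)}$ meets all the requirements.
\end{proof}

\subsection{Proofs of the theorems in Section \ref{sec:thm}}

\subsubsection{Proof of Theorem \ref{thm:data}}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:smooth}. For part (ii), put $\mu=\delta\nu/32$.

The lower anchor gives $f(\bm0)\le3/8$. By quasiconcavity, $f\ge13/8$ on the segment joining the upper anchors. This segment meets each ray with $1/4\le\theta\le3/4$ at a radius of at most $2$. A nondecreasing convex--concave function can be constant on an interval only at its minimum or maximum value. On each of these rays, $f$ therefore has an inverse $\rho_f(\theta,\cdot):[1/2,3/2]\to(0,2]$, which is increasing and concave--convex.

On $[5/8,11/8]$ this inverse is $16$-Lipschitz. Indeed, a slope in the concave piece is at most the slope of a chord starting at $1/2$, and a slope in the convex piece is at most that of a chord ending at $3/2$.

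The inverse is also convex in $\theta$. To see this, let $\rho'\bm v_{\theta'}$ and $\rho''\bm v_{\theta''}$ have output $y$. The segment between them lies in $\{f\ge y\}$. It meets the ray with index $\lambda\theta'+(1-\lambda)\theta''$ at the radius
\[
\big(\lambda/\rho'+(1-\lambda)/\rho''\big)^{-1}\le\lambda\rho'+(1-\lambda)\rho''.
\]

It follows that $w=\bar o+(\rho_f-y)/\delta$ is admissible. At each pin, $|\rho_f(\theta_j,y_j)-\rho_j|\le16\mu$, and so
\[
|w(s_j,t_j)-c_j|\le16\mu/\delta+\varepsilon L^2=\nu.
\]
Thus Lemma~\ref{lem:no} applies. Put
\[
y_i'=1+\frac{p_i+1}{4T},\qquad\bm z_i=\big(y_i'+\delta(w^0(0,p_i+1)-\bar o)\big)\bm v_{1/2},
\]
which lies in $\bm S$ because $\delta$ is small. By the Lipschitz bound, $\hat\xi_i\ge1/2$ implies $f(\bm z_i)\le y_i'-\delta/32$, and $\hat\xi_i\le-1/2$ implies $f(\bm z_i)\ge y_i'+\delta/32$. Declare variable $i$ true exactly when the given approximation of $f(\bm z_i)$ is below $y_i'$. Since $\mu<\delta/32$, this assignment satisfies every clause.
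\end{proof}

\subsubsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
We use the estimator to search for a satisfying assignment. Take the data of Theorem~\ref{thm:data}. For parts (i) and (iii), put $\omega=1/n$ and $\pi=1/(2J)$. For part (ii), fix a rational $\alpha'\in(1/4,\alpha)$, and put $\omega=1/\lceil n^{\alpha'}\rceil$ and $\pi=\omega^2/(2J)$. In both cases $nJ\pi\omega^2\to0$, uniformly over instances.

Define the probability densities
\[
f_j(\x)=\Lambda_\omega(x_1-x_{j1})\Lambda_\omega(x_2-x_{j2}),\qquad f_0(\x)=\Lambda_{1/10}(x_1-\tfrac1{10})\Lambda_{1/10}(x_2-\tfrac1{10}).
\]
Let $P$ have the density
\[
\pi\sum_{j=1}^Jf_j+(1-J\pi-n^{-2})f_0+\tfrac14n^{-2}
\]
on $\bm S$. For large $n$ we have $P\in\PP$, and $P\in\PP_{\mathrm b}$ in part (ii).

We generate a sample without knowing an assignment. Draw $\bm X$ from this mixture. Let $Y$ be standard normal noise plus $y_j$ if $\bm X$ came from $f_j$ with $j\ge1$, plus $\rho_0^{-1}(X_1+X_2)$ if it came from $f_0$, and plus zero otherwise. The estimator reads only polynomially many digits. These can be sampled in polynomial time up to a total variation error of $1/n$.

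Suppose the instance is satisfiable, and let $g$ be as in Theorem~\ref{thm:data}(i). The uniform component is used with probability at most $1/n$. On the support of $f_0$ the simulated mean equals $g$, and on the support of $f_j$ it is within $4\omega$ of $g$. These differences contribute at most $8nJ\pi\omega^2$ to the Kullback--Leibler divergence. By Pinsker's inequality, the simulated sample is within $o(1)$ in total variation of a true sample from $(g,P)$.

Write $\Rn$ for the relevant risk. For a true sample, Markov's inequality shows that with probability at least $3/4-1/10$ we have both $\hat g\in\A$ and $\|\hat g-g\|_{L^2(P)}\le10\Rn$. Each of the squares $\x_j+[0,\omega]^2$ and $\x_j-[0,\omega]^2$ has mass at least $\pi/4$. On this event, each therefore contains a point where $|\hat g-g|\le20\Rn/\sqrt\pi$. Monotonicity of $\hat g$ gives
\begin{equation}\label{eq:fit}
\max_j|\hat g(\x_j)-y_j|\le4\omega+20\Rn/\sqrt\pi.
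\end{equation}

Run the estimator on the simulated sample, stopping it if it exceeds its time bound. Evaluate it at the points $\bm z_i$, form the assignment of Theorem~\ref{thm:data}(ii), and accept only if that assignment satisfies the formula. An unsatisfiable instance is never accepted. A satisfiable instance is accepted with probability above $1/2$, provided that $n$ is large and the right side of \eqref{eq:fit} is at most $\mu$.

If (i) fails, the right side is $O(n^{-1}+\sqrt J\,n^{-\alpha})$. If (ii) fails, it is $O(n^{-\alpha'}+\sqrt J\,n^{\alpha'-\alpha})$. Since $J$ and $1/\mu$ are $N^{O(1)}$, a sample size polynomial in $N$ suffices in both cases. This gives $\mathrm{NP}=\mathrm{RP}$.

For (iii), reduce a 3-SAT formula with $m$ variables to an instance with $N=m^{O(1)}$. Then $\sqrt J/\mu\le m^{c}$ for an absolute constant $c$. Take $C=2c+2$ and $n=2^{\lceil\sqrt m\rceil}$. If $\Rn=O((\log n)^{-C})$, the right side of \eqref{eq:fit} is at most $\mu$ for large $m$. The algorithm then decides 3-SAT in time $2^{O(\sqrt m)}$, contrary to the hypothesis.
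\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
Both parts use standard arguments.

For (i) we use Theorem 11.3 of \citet{gyorfi}. Suppose the regression function and the conditional variance are bounded, and consider least squares over a linear space of dimension $k$, truncated at a bound for the regression function. For any design, its expected squared $L^2$ error is at most $O(k\log n/n)$ plus eight times the squared $L^2$ distance from the regression function to the space.

Round inputs and outputs down to a dyadic grid of mesh at most $1/n$ and at least $1/(2n)$. The regression function of the rounded data is within $O(1/n)$ of $g$. Apply the cited theorem to the functions that are affine on each cell of an $m\times m$ grid, and evaluate the fit at the rounded argument. The squared error is $O(m^2\log n/n+m^{-4}+n^{-2})$, and the computation is rational linear algebra. Take $m\asymp(n/\log n)^{1/6}$.

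For (ii), a bounded subset of $C^2(\bm S)$ has uniform $\varepsilon$-nets with logarithmic size $O(1/\varepsilon)$ \citep{kt}. Take such a net $\mathcal N\subset\G$ with radius $n^{-1/3}$, and let $\hat g$ be the least squares estimator over $\mathcal N$. For $f\in\mathcal N$, the variable $Z_f=(Y-f(\bm X))^2-(Y-g(\bm X))^2$ has mean $d_f=\|f-g\|_{L^2(P)}^2$. It satisfies $E|Z_f|^k\le k!\,c^kd_f$ for $k\ge2$ and an absolute constant $c$.

By Bernstein's inequality and a union bound, with probability at least $1-1/n$ every sample mean of $Z_f$ is within $d_f/2+O(n^{-2/3})$ of $d_f$. Comparing $\hat g$ with the net point nearest to $g$ gives $d_{\hat g}=O(n^{-2/3})$ on this event. The loss is bounded on its complement.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:hom}}
\begin{proof}
Divide $\bm S$ into dyadic squares of side $\ell\asymp(\log n/n)^{1/6}$. Call a square \emph{full} if it contains at least $n_0=\lceil8\ell^{-2}\log n\rceil$ observations. For a full square $Q$, let $\bm a_Q$ and $\bm b_Q$ be its lower left and upper right corners. Let $k_Q$ be an integer such that $k_Q\ell$ is within $\ell$ of the mean response in $Q$.

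Gaussian and binomial tail bounds show that, with probability $1-O(1/n)$, every square of mass at least $2n_0/n$ is full and
\begin{equation}\label{eq:cell}
|g-k_Q\ell|\le6\ell\quad\text{on every full square }Q.
\end{equation}

Consider each pair of integers $0\le i^*\le I\le8/\ell$ with $I\ge\max_Qk_Q-6$. For each pair, test the following linear system in numbers $z_0=0,z_1,\dots,z_I$ and vectors $\bm p_Q\ge\bm0$ indexed by the full squares.
\begin{itemize}
\item The increments $z_i-z_{i-1}$ are at least $\ell/4$. They are nonincreasing for $i\le i^*$ and nondecreasing for $i\ge i^*$.
\item $\bm p_{Q'}\cdot\bm a_Q\ge z_i$ for all full $Q,Q'$ and all $0\le i\le k_Q-6$.
\item $\bm p_Q\cdot\bm b_Q\le z_i$ for all full $Q$ and all $0\le i\le I$ with $i\ge k_Q+6$.
\end{itemize}
Given a solution, put $\hat H(\x)=\min_Q\bm p_Q\cdot\x$. Let $\hat F$ interpolate the points $(z_i,i\ell)$ linearly and be constant after $z_I$. Return $\hat g=\hat F\circ\hat H$. If no square is full or no system is feasible, return zero. The function $\hat H$ is concave, nondecreasing and homogeneous, and $\hat F$ is nondecreasing and convex--concave. So $\hat g\in\A$ and $0\le\hat g\le8$. The running time is polynomial.

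When \eqref{eq:cell} holds, one of the systems is feasible. Take $I=\lfloor F(2)/\ell\rfloor$ and $z_i=F^{-1}(i\ell)$, and let $\bm p_Q$ be a supergradient of $H$ at $\bm b_Q$. The function $F(z)=g(z,z)$ is $4$-Lipschitz, so Lemma~\ref{lem:four} gives the first group of constraints for some $i^*$. Homogeneity gives $\bm p_Q\cdot\x\ge H(\x)\ge0$, with $\bm p_Q\cdot\bm b_Q=H(\bm b_Q)$. Together with \eqref{eq:cell}, this gives $\bm p_Q\ge\bm 0$ and the other two groups.

On the same event, every solution has $|\hat g-k_Q\ell|\le6\ell$ on each full square, and hence $|\hat g-g|\le12\ell$ there. The other squares have total mass $O(\ell^{-2}n_0/n)$. Therefore
\[
E\|\hat g-g\|_{L^2(P)}^2=O\big(\ell^2+\ell^{-4}\log n/n\big)=O\big((\log n/n)^{1/3}\big).\qedhere
\]
\end{proof}

\end{document}
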